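# Optimal Shuffling Schemes for Continuous-Time Stochastic Gradient Descent without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perko (2025a) models stochastic gradient descent without replacement by a Young differential equation driven by an epoched Brownian motion. For learning rates $(1+ct)^{-\beta}$ he obtains the almost sure rate $t^{-\beta}\sqrt{\log t}$ under every shuffling scheme. We determine how much can be gained by choosing the scheme. If a quadratic problem is observed every $m$ epochs, the optimal rate is polynomial, with an exponent of order $\beta\sqrt m$. If the observation times may be chosen too, it is $\exp(-\Theta(t^{\beta\wedge(1-\beta)}))$, and one scheme attains it for all $\beta$ and all strongly convex quadratics. For objectives with Lipschitz Hessian the optimal rate is $t^{-2\beta}$. The main construction couples the uniform distributions on $m$ consecutive unit intervals so that they almost surely form an equal-weight quadrature rule whose degree has the largest possible order, $\sqrt m$.

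## 1 Introduction

Consider a loss $R$, a sample $z_1,\dots,z_N$ and the iteration
$$\chi_{l+1}=\chi_l-\eta_l\nabla R_{z_{i_l}}(\chi_l),\qquad l\in\mathbb N_0,$$
where $i_l$ runs through a permutation of $\{1,\dots,N\}$ in each epoch of $N$ steps. This is SGD without replacement (SGDo). For large $N$ and permutations independent of the sample, Perko (2025a) proposes the model
$$dY_t=-u_t\nabla\mathcal R(Y_t)\,dt+u_t\sigma\,d\hat W_t,\qquad u_t=(1+ct)^{-\beta},\tag{1}$$
with $\beta\in(0,1)$ and $c>0$. The driver $\hat W$ is an *epoched Brownian motion* of period $T$, whose covariance encodes the shuffling scheme.

Let $\mathcal R:\mathbb R^d\to\mathbb R$ be $\lambda$-strongly convex and $L$-smooth with Hölder continuous Hessian. Perko shows that $Y_t$ tends to $Y_\infty=(\nabla\mathcal R)^{-1}(T^{-1}\sigma\hat W_T)$ at the almost sure rate $t^{-\beta}\sqrt{\log t}$. The logarithm disappears if only finitely many different epochs occur.

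These rates hardly distinguish between schemes. Yet the model describes all schemes by a single convex set of measures, so one can optimize over them. Within an epoch the error is of order $t^{-\beta}$ whatever the scheme. At the end of an epoch, where training is normally stopped, the noise of different epochs can cancel. We determine the extent of this cancellation.

### 1.1 Summary of Contributions

- We show that $m$ epochs can be arranged to cancel all moments of the noise up to a degree $p(m)$ of order $\sqrt m$, and no further (Theorem 2).
- We construct schemes attaining the rates below, and prove matching lower bounds for all schemes. The first upper bound is Perko's. The lower bounds for quadratics hold outside a null set of curvatures.

| Objective | Observation times | Optimal rate | Theorem |
|---|---|---|---|
| Hölder Hessian | all $t$ | $t^{-\beta}$ | 5(a) |
| Lipschitz Hessian | best deterministic sequence | $t^{-2\beta}$ | 5(b), (c) |
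| quadratic | every $m$ epochs | $t^{-\beta(p(m)+2)}$ in $L^2$ | 3 |
| quadratic | best deterministic sequence | $\exp(-\Theta(t^{\beta\wedge(1-\beta)}))$ | 4 |

### 1.2 Related Work

The model and the description of schemes by copulas are due to Perko (2025a,b). The closest work on designing data-independent schemes is by Rajput et al. (2022), who introduce flip-flop and prove that it accelerates SGDo on quadratics. Shaw and Whalley (2025) interpret flip-flop as a symmetric splitting method and combine it with momentum. Nguyen et al. (2026) cancel the leading order-dependent term by averaging an epoch with its reversal. These methods gain a fixed power of the learning rate. Domingo-Enrich (2022) computes the variance of the standard schemes under additive noise.

Order conditions for perturbed systems are known to reduce to quadrature conditions (McLachlan, 1995). Bernstein proved that the maximal degree of an equal-weight rule with $m$ nodes on an interval has order $\sqrt m$ (see Peled, 2010), and our upper bound on $p(m)$ adapts his argument. Random equal-weight rules go back to Haber (1969). Bondarenko et al. (2013) obtain spherical designs by moving well-distributed points along fields built from polynomials, and our correction step is in that spirit. The additional difficulty here is that the $k$-th node must be *exactly uniform on the $k$-th interval*.

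Lemma 6 is a known rearrangement device; see Wang and Wang (2015) for couplings with bounded partial sums. The circle argument in Proposition 12 follows Borwein and Erdélyi (1997). Güntürk (2003) obtains an analogous exponential cancellation in one-bit quantization.

## 2 Shuffling schemes as random quadrature rules

Measuring time in epochs replaces $(c,\mathcal R,\sigma)$ by $(cT,T\mathcal R,\sqrt T\sigma)$, so we assume $T=1$. The initial value $Y_0$ is deterministic. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\{t\}$ for the fractional part, $U_t=\int_0^tu_s\,ds$, and $\Pi_p$ for the real polynomials of degree at most $p$.

A *scheme* is a sequence of random variables $(\tau_k)_{k\in\mathbb N_0}$ with $\tau_k$ uniform on $[k,k+1]$. Think of $\tau_k$ as the time at which a randomly selected data point is visited in epoch $k$. The associated one-dimensional *epoched Brownian bridge* is the continuous centered Gaussian process with the same covariance as
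$$D_s=1_{\{\tau_{\lfloor s\rfloor}\le s\}}-\{s\},\qquad s\ge0.$$
On each epoch it is a Brownian bridge. The driver of (1) is $\hat W_t=X_t+tV$, where $X$ consists of $d$ independent copies of this process and $V$ is an independent standard Gaussian vector. These are exactly the drivers that Perko (2025a, Section 2) associates with shuffling schemes.

For integers $k<l$ and $g\in C^1$, define the quadrature error
$$E_{k,l}(g)=\sum_{i=k}^{l-1}g(\tau_i)-\int_k^lg(s)\,ds.$$
We have $E_{k,l}(g)=-\int_k^lg'D\,ds$ and $\int_k^lg\,dX=-\int_k^lg'X\,ds$. Hence, in dimension one,
$$\Big\|\int_k^lg\,dX\Big\|=\|E_{k,l}(g)\|\le2(l-k)\sup_{[k,l]}|g|.\tag{2}$$

**Definition 1.** A point $x\in\prod_{k=0}^{m-1}[k,k+1]$ is *$p$-exact* if $\sum_kf(x_k)=\int_0^mf$ for all $f\in\Pi_p$. A *block* of length $m$ is a random vector $(\tau_0,\dots,\tau_{m-1})$ with $\tau_k$ uniform on $[k,k+1]$. It has *order $p$* if it is almost surely $p$-exact. We write $p(m)$ for the largest order of a block of length $m$.

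Clearly $p(1)=0$. The flip-flop block $\tau_1=2-\tau_0$ has order $1$. Two numbers are determined by their sum and their sum of squares, so $p(2)=1$.

## 3 Main results

**Theorem 2.** There is an absolute constant $a>0$ such that
$$a\sqrt m\le p(m)+1<\pi\sqrt m,\qquad m\in\mathbb N.$$

In the next two theorems $\mathcal R$ is quadratic with positive definite Hessian $A$. We call an eigenvalue of $A$ *noisy* if it has an eigenvector $v$ with $\sigma^\top v\ne0$. The exceptional sets $\mathcal E$ below do not depend on $\mathcal R$, $\sigma$ or $Y_0$.

**Theorem 3.** Let $m\in\mathbb N$, and let $n\to\infty$ through the multiples of $m$.

(a) There is a scheme, depending only on $m$, such that
$$\|Y_n-Y_\infty\|=O\big(n^{-\beta(p(m)+2)}\big),\qquad|Y_n-Y_\infty|=O\big(n^{-\beta(p(m)+2)}\sqrt{\log n}\big)\quad a.s.$$

(b) For every scheme there is a set $\mathcal E$ of at most $p(m)+1$ numbers with the following property. If $A$ has a noisy eigenvalue outside $\mathcal E$, then
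$$\limsup_n\,n^{\beta(p(m)+2)}|Y_n-Y_\infty|>0\quad a.s.,$$
and the same holds with $\|\cdot\|$ in place of $|\cdot|$.

**Theorem 4.** Set $b=\beta\wedge(1-\beta)$.

(a) There is a single scheme such that, for all $\beta,c,\sigma,Y_0$ and $\mathcal R$, there is $\gamma>0$ with
$$|Y_n-Y_\infty|\le\exp(-\gamma n^b)\quad\text{for all large }n\in\{2^j:j\in\mathbb N\},\quad a.s.$$

(b) For every scheme and every deterministic sequence of real times $t_j\to\infty$, there is a Lebesgue null set $\mathcal E$ with the following property. If $A$ has a noisy eigenvalue outside $\mathcal E$, then for some constant $C$,
$$|Y_{t_j}-Y_\infty|\ge\exp(-Ct_j^b)\quad\text{for infinitely many }j,\quad a.s.$$

Thus, once the scheme is optimized, the best learning rate exponent is $\beta=1/2$, and it gives the rate $\exp(-\Theta(\sqrt t))$. The last theorem shows that these gains need both special observation times and a restriction on the objective.

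**Theorem 5.** Let $\mathcal R$ be as in the introduction.

(a) If $\sigma\neq0$, then every scheme satisfies $\limsup_{t\to\infty}t^\beta|Y_t-Y_\infty|>0$ a.s.

(b) If $\nabla^2\mathcal R$ is Lipschitz, then flip-flop single shuffle satisfies $|Y_n-Y_\infty|=O(n^{-2\beta})$ a.s., for $n\in\mathbb N$.

(c) Let $d=1$, $\sigma=1$ and $\mathcal R''=2+\tanh$. For every scheme and every deterministic sequence $t_j\to\infty$,
$$\mathbb P\Big(\limsup_j\,t_j^{2\beta}|Y_{t_j}-Y_\infty|>0\Big)\ge\tfrac12.$$

As an example, let us turn a scheme into permutations. Draw independent copies $\tau^{(1)},\dots,\tau^{(N)}$ of it, and in epoch $k$ visit the data in increasing order of $\tau^{(i)}_k$. Take $R_z(\theta)=\kappa\theta^2/2-z\theta$, i.i.d. data of variance one, and $\eta_l=u_{l/N}/N$. With $\hat\theta=\bar z/\kappa$, unrolling the iteration gives
$$\chi_{nN}-\hat\theta=\prod_{l<nN}(1-\kappa\eta_l)\,(\chi_0-\hat\theta)+\frac1N\sum_{i=1}^N(w_i-\bar w)z_i,\qquad w_i=\sum_{l<nN:\,i_l=i}u_{l/N}\prod_{l<l'<nN}(1-\kappa\eta_{l'}).$$
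Let $g(s)=u_se^{-\kappa(U_n-U_s)}$. By Glivenko–Cantelli, $\max_i|w_i-\sum_{k<n}g(\tau_k^{(i)})|\to0$ as $N\to\infty$. By the law of large numbers and bounded convergence, $N$ times the second moment of the noise term tends to $\|E_{0,n}(g)\|^2$. This is the quantity that we optimize.

**Comparison with existing results.** For quadratic finite sums, $K$ epochs and a tuned constant step, Rajput et al. (2022) bound the mean squared error of flip-flop random reshuffling by $\tilde O(N^{-2}K^{-2}+N^{-1}K^{-5})$. The second term dominates for large $N$. It corresponds to a mean squared error of order $u^5$ in the model. Theorem 3 gives $u^6$ already for $m=2$, gives arbitrarily high powers for larger $m$, and shows that each of these powers is optimal.

The first term of their bound comes from differences between the component Hessians. The additive noise model does not see this term, and we make no claim about it. Rajput et al. also obtain exponential convergence in dimension one, using permutations that depend on the objective. Our schemes use no information about the problem and work in every dimension.

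## 4 Blocks of high order

### 4.1 Preliminaries

**Lemma 6.** Let $\nu_1,\nu_2,\dots$ be probability measures on Euclidean spaces. Let $e_j$ be Borel functions with $\nu_j(e_j)=0$, each taking values in an interval of length $\Delta$. Then there are random variables $\zeta_j\sim\nu_j$ with $|\sum_{j\le n}e_j(\zeta_j)|\le\Delta$ for all $n$, almost surely.

*Proof.* We arrange inductively that each partial sum takes values in an interval of length $\Delta$. This suffices, because the sums are centered.

Let $Q$ be the quantile function of the $n$-th partial sum, and let $\tilde Q$ be that of $e_{n+1}$ under $\nu_{n+1}$. Couple the two as $(Q(w),\tilde Q(1-w))$, with $w$ uniform on $(0,1)$. Between any two values of $w$, the components change in opposite directions, each by at most $\Delta$. So their sum changes by at most $\Delta$. Regular conditional distributions lift this coupling to $(\zeta_1,\dots,\zeta_{n+1})$ without changing the law of the first $n$ variables. Kolmogorov's extension theorem completes the proof. ∎

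For the rest of this section, let $p\ge1$, $m\ge2$ and $\varepsilon=p^2/m$. Function norms are taken on $[0,m]$, and $C$ denotes absolute constants. We use two classical results, rescaled to $[0,m]$.

- The Markov inequalities in $L^\infty$ and $L^1$ (Hille et al., 1937) give
$$\|q'\|_\infty\le C\varepsilon\|q\|_\infty,\qquad\|q'\|_1\le C\varepsilon\|q\|_1,\qquad q\in\Pi_{2p}.\tag{3}$$
- Let $P_j$ be the orthonormal Legendre polynomials. The Cesàro kernels $\mathcal C_n(r,s)=\sum_{j<n}(1-j/n)P_j(r)P_j(s)$ satisfy $\sup_{n,r}\|\mathcal C_n(r,\cdot)\|_1\le C$. This is Gronwall's theorem that the $(C,1)$ means are uniformly bounded on $C(\mathbb S^2)$, applied to zonal functions (see Dai and Xu, 2013, Section 2.4).

For $f\in C^2([0,m])$, put
$$[f]=\|f'\|_\infty+\|f''\|_1+\varepsilon\|f'\|_1.$$

**Lemma 7.** There is a polynomial $(r,s)\mapsto f_r(s)$, of degree at most $2p$ in each variable, such that $[f_r]\le C\varepsilon$ for $r\in[0,m]$ and
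$$\int_0^mf'(r)f_r(s)\,dr=f(s)-f(0),\qquad f\in\Pi_p.\tag{4}$$

*Proof.* The de la Vallée Poussin kernel $K=2\mathcal C_{2p}-\mathcal C_p$ is symmetric and reproduces $\Pi_p$. Hence $f_r(s)=\int_0^sK(r,w)\,dw$ satisfies (4). We have $\|f_r'\|_1\le C$, so (3) gives $\|f_r''\|_1\le C\varepsilon$. Finally, $\|f_r'\|_\infty\le m^{-1}\|f_r'\|_1+\|f_r''\|_1\le C\varepsilon$. ∎

### 4.2 Correcting with every second epoch

Let $S$ be either the even or the odd numbers in $\{0,\dots,m-1\}$, and let $F$ be its complement. Write $\omega_k$ for the uniform distribution on $[k,k+1]$. We call a family $(\nu_k)_{k\in F}$ of probability measures on the intervals $[k,k+1]$ *balanced* if
$$\sum_{k\in F}\nu_k(f)=\sum_{k\in F}\omega_k(f),\qquad f\in\Pi_p.$$

**Proposition 8.** There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. For every balanced family $(\nu_k)_{k\in F}$ there is a random $p$-exact point $x$ such that $x_k\sim\nu_k$ for $k\in F$, and the law of $x_k$ is at most $2\omega_k$ for $k\in S$.

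*Proof.* By Lemma 6, choose $x_k\sim\nu_k$, $k\in F$, so that the partial sums of $x_k-\mathbb Ex_k$ lie in $[-1,1]$. Fix a realization. For $|\xi|\le1/3$ and $q$ in the ball $\mathcal B=\{q\in\Pi_{2p}:\|q\|_\infty\le1/6\}$, set
$$x_k=k+\tfrac12+(-1)^{\lfloor k/2\rfloor}\xi+q(k)\in[k,k+1],\qquad k\in S.$$
We will choose $q$ to make $x$ exact, and use $\xi$ to spread out the nodes. Define the linear functional
$$\Lambda_{\xi,q}(f)=\sum_{k\in F}\big(f(x_k)-\nu_k(f)\big)+\sum_{k\in S}\big(f(x_k)-\omega_k(f)\big)-\frac12\int_0^mqf'.$$
It vanishes on constants.

*Step 1: estimates.* We claim that
$$|\Lambda_{0,0}(f)|\le C[f],\qquad|\Lambda_{\xi,q}(f)-\Lambda_{\tilde\xi,\tilde q}(f)|\le C[f]\big(|\xi-\tilde\xi|+\|q-\tilde q\|_\infty\big).\tag{5}$$

On $[k,k+1]$, the function $f$ differs from its tangent at $k$ by at most $\int_k^{k+1}|f''|$. Therefore $\Lambda_{0,0}(f)$ differs from $\sum_{k\in F}f'(k)(x_k-\mathbb Ex_k)$ by at most $2\|f''\|_1$. Summation by parts bounds this sum by $\|f'\|_\infty+\|f''\|_1$. This proves the first estimate.

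The derivative of $\Lambda_{\xi,q}(f)$ in $\xi$ is $\sum_{k\in S}(-1)^{\lfloor k/2\rfloor}f'(x_k)$. The signs alternate and the nodes increase, so it is also bounded by $\|f'\|_\infty+\|f''\|_1$.

The derivative in $q$, in the direction $h\in\Pi_{2p}$, is
$$\sum_{k\in S}h(k)f'(x_k)-\frac12\int_0^mhf'.\tag{6}$$
For $k\in S$ with $k+2\le m$ and $s\in[k,k+2]$, we have
$$|h(k)f'(x_k)-h(s)f'(s)|\le\|h\|_\infty\int_k^{k+2}|f''|+2\|h'\|_\infty|f'(s)|.$$
Average over $s$ and sum over $k$. This accounts for all of (6), except for at most one summand and an integral over a set of length at most $2$. These contribute at most $2\|h\|_\infty\|f'\|_\infty$. By (3), the modulus of (6) is at most $C[f]\|h\|_\infty$. The parameter domain is convex, so (5) follows.

*Step 2: exactness.* Define $\Phi_\xi(q)\in\Pi_{2p}$ by
$$\Phi_\xi(q)(r)=-2\Lambda_{\xi,q}(f_r).$$
By (5) and Lemma 7, if $\varepsilon_0$ is small enough, then
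$$\|\Phi_0(0)\|_\infty\le\tfrac19,\qquad\|\Phi_\xi(q)-\Phi_{\tilde\xi}(\tilde q)\|_\infty\le\tfrac19\big(|\xi-\tilde\xi|+\|q-\tilde q\|_\infty\big).$$
Since $\frac19(1+\frac13+\frac16)=\frac16$, the map $\Phi_\xi$ is a contraction of $\mathcal B$ into itself. Its fixed point $q_\xi$ satisfies
$$\|q_\xi-q_{\tilde\xi}\|_\infty\le\tfrac18|\xi-\tilde\xi|.\tag{7}$$
As a limit of iterates, $q_\xi$ is jointly measurable in $\xi$ and $(x_k)_{k\in F}$.

For $f\in\Pi_p$, Equation (4) gives $\frac12\int_0^mq_\xi f'=-\Lambda_{\xi,q_\xi}(f)$. So the two sums in the definition of $\Lambda_{\xi,q_\xi}(f)$ add up to zero. Because $(\nu_k)$ is balanced, $x$ is $p$-exact.

*Step 3: densities.* Take $\xi$ uniform on $[-1/3,1/3]$ and independent of $(x_k)_{k\in F}$, and take $q=q_\xi$. Let $k\in S$ and condition on the nodes indexed by $F$. By (7), the map $\xi\mapsto x_k$ is injective and its inverse is $\frac87$-Lipschitz. Hence $x_k$ has a density bounded by $\frac32\cdot\frac87<2$. ∎

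### 4.3 Restoring the marginals

The correcting nodes are not uniform. We repair this by exchanging the roles of the even and odd epochs repeatedly.

**Proposition 9.** If $p^2\le\varepsilon_0m$, then there is a block of length $m$ and order $p$.

*Proof.* Let $x$ be given by Proposition 8, and let $\psi_k$ be the law of $x_k$ for $k\in S$. Taking expectations in the exactness identity shows that $(\psi_k)_{k\in S}$ is balanced. Since $\psi_k\le2\omega_k$, the measures
$$\nu_k'=2\omega_k-\psi_k,\qquad k\in S,$$
are probability measures, and they form a balanced family. We may therefore apply Proposition 8 to them, with $S$ and $F$ exchanged.

Start with $\nu_k=\omega_k$ on the even indices and iterate. This produces probability measures $\mu_1,\mu_2,\dots$ on the compact set of $p$-exact points. Each index $k$ belongs to $S$ in every second round. If it does so in round $j$, then the $k$-th marginal of $\mu_j+\mu_{j+1}$ is $2\omega_k$.

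Consequently, the $k$-th marginal of $J^{-1}\sum_{j\le J}\mu_j$ is within $2/J$ of $\omega_k$ in total variation. Any weak limit point of these averages has uniform marginals and is carried by the $p$-exact points. ∎

## 5 Young differential equations driven by designed noise

### 5.1 Preliminaries

From now on, constants may depend on the parameters of the problem. The error $y=Y-Y_\infty$ solves
$$dy_t=-u_tG(y_t)\,dt+u_t\sigma\,dX_t,\qquad G(y)=\nabla\mathcal R(Y_\infty+y)-\nabla\mathcal R(Y_\infty),\tag{8}$$
and $Y_\infty$ is independent of $X$. For a one-dimensional bridge $X$, define
$$g_t^\kappa(s)=u_se^{-\kappa(U_t-U_s)},\qquad Z_t(\kappa)=\int_0^tg_t^\kappa(s)\,dX_s.$$
Let $\mathcal R$ be quadratic, and let $v$ be a unit vector with $Av=\kappa v$. Variation of constants gives
$$\langle v,y_t\rangle=e^{-\kappa U_t}\langle v,y_0\rangle+|\sigma^\top v|\,Z_t(\kappa).\tag{9}$$
If $\sigma^\top v\neq0$, then $Z$ is formed from $\langle\sigma^\top v,X\rangle/|\sigma^\top v|$, which is a one-dimensional bridge of the same scheme. The two summands in (9) are independent Gaussians, and $\langle v,y_0\rangle$ has standard deviation $|\sigma^\top v|/\kappa$.

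The schedule satisfies $|u^{(i)}|\le C_iu^{i+1}$ and $u'=o(u^2)$. The product rule and L'Hôpital's rule thus give, for $\kappa,\rho>0$,
$$|(g_t^\kappa)^{(i)}(s)|\le C_iu_s^{i+1}e^{-\kappa(U_t-U_s)},\qquad\int_0^tu_s^{\rho+1}e^{-\kappa(U_t-U_s)}\,ds=O(u_t^\rho).\tag{10}$$

### 5.2 Observation every $m$ epochs

**Proposition 10.** Let $p=p(m)$ and $n\in m\mathbb N$.

(a) Some scheme depending only on $m$ satisfies $\|Z_n(\kappa)\|=O(u_n^{p+2})$ for all $\kappa>0$.

(b) Put $W_n(\kappa)=\int_{n-m}^ng_n^\kappa\,dX$. For every scheme there is a subsequence along which $\liminf u_n^{-p-2}\|W_n(\kappa)\|>0$ for all but at most $p+1$ values of $\kappa$.

*Proof.* (a) Give each vector $(\tau_{jm+k}-jm)_{k<m}$ the law of one fixed block of order $p$. The variables
$$e_j=E_{jm,(j+1)m}\big((\cdot-jm)^{p+1}\big)$$
are centered and uniformly bounded. By Lemma 6, we can couple the blocks so that the partial sums of the $e_j$ are bounded.

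Expand $g=g_n^\kappa$ at the left endpoint of each block. The terms of degree at most $p$ contribute nothing, so
$$E_{0,n}(g)=\sum_{j<n/m}\frac{g^{(p+1)}(jm)}{(p+1)!}\,e_j+O\Big(\int_0^n|g^{(p+2)}|\Big).$$
Summation by parts yields $|E_{0,n}(g)|\le C|g^{(p+1)}(n)|+C\int_0^n|g^{(p+2)}|$. Now apply (10) and (2).

(b) The laws of blocks of length $m$ form a weakly compact set. On it, the function $\max_{i\le p+1}\|E_{0,m}((m-\cdot)^i)\|$ is continuous. It is positive by the definition of $p(m)$, so it has a minimum $2\delta>0$. Define
$$\phi_{n,i}(s)=\frac{u_s}{u_n}\Big(\frac{U_n-U_s}{u_n}\Big)^i,\qquad\Xi_{n,i}=\int_{n-m}^n\phi_{n,i}\,dX.$$
Uniformly on $[n-m,n]$ we have $\phi_{n,i}(s)-(n-s)^i\to0$. So (2) gives $\max_{i\le p+1}\|\Xi_{n,i}\|\ge\delta$ for large $n$. Let $\Theta_n$ be a maximizing $\Xi_{n,i}$ divided by its norm. Expanding the exponential in $g_n^\kappa$, we obtain, for each fixed $\kappa$,
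$$u_n^{-p-2}\,\mathbb E[\Theta_nW_n(\kappa)]=Q_n(\kappa)+O(u_n),\qquad Q_n(\kappa)=\sum_{i=0}^{p+1}\frac{(-\kappa)^i}{i!}u_n^{i-p-1}\,\mathbb E[\Theta_n\Xi_{n,i}].$$
The largest modulus $M_n$ of a coefficient of $Q_n$ is at least $\delta/(p+1)!$. Along a subsequence, $Q_n/M_n$ converges to a nonzero polynomial $Q\in\Pi_{p+1}$. The claim holds whenever $Q(\kappa)\ne0$. ∎

### 5.3 Arbitrary observation times

In the *dyadic scheme*, the epochs in $[2^j,2^{j+1}]$ form a translated block of order $p(2^j)$, for each $j\in\mathbb N_0$. The blocks and $\tau_0$ are independent.

**Proposition 11.** For the dyadic scheme and each $\kappa>0$, there is $\gamma>0$ with $\|Z_n(\kappa)\|\le\exp(-\gamma n^b)$ for all large powers of two $n$.

*Proof.* Let $g=g_n^\kappa$. Since $U_n-U_{n/2}\ge nu_n/2$, Inequality (2) gives
$$\|E_{0,n/2}(g)\|\le n\,e^{-\kappa nu_n/2}.$$
This is small enough because $1-\beta\ge b$.

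Let $p=p(n/2)$. By Proposition 9, $p\ge a_0\sqrt n$ for large $n$, with $a_0>0$. Exactness gives
$$\|E_{n/2,n}(g)\|\le n\inf_{f\in\Pi_p}\sup_{[n/2,n]}|g-f|.$$
For $\rho\in(0,1]$, consider the ellipse with foci $n/2$ and $n$, and semi-axes $\frac n4\cosh\rho$ and $\frac n4\sinh\rho$. If $g$ is holomorphic and bounded by $M$ inside it, then Bernstein's approximation theorem bounds the infimum by $2Me^{-p\rho}/(e^\rho-1)$ (Trefethen, 2013, Theorem 8.2).

The functions $u$ and $U$ are holomorphic in the right half-plane. Each point $s=x+iw$ inside the ellipse has $n/3\le x\le n+n\rho^2$ and $|w|\le n\rho$. In this rectangle $|u|\le1$ and $|u'|\le Cn^{-1-\beta}$. The derivative of $w\mapsto\operatorname{Re}U_{x+iw}$ vanishes at $0$, so
$$\operatorname{Re}U_s-U_n\le U_x-U_n+Cn^{-1-\beta}w^2\le Cn^{1-\beta}\rho^2.$$
Hence
$$\|E_{n/2,n}(g)\|\le\frac{2n}\rho\exp\big(C\kappa n^{1-\beta}\rho^2-a_0\sqrt n\,\rho\big).$$
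Take $\rho=\eta n^{b-1/2}$ with $\eta\in(0,1]$. Since $2b-\beta\le b$, the exponent is at most $(C\kappa\eta^2-a_0\eta)n^b$. Its coefficient is negative for small $\eta$. ∎

**Proposition 12.** Fix a scheme and times $t_j\to\infty$. For Lebesgue almost every $\kappa>0$, there is $C$ such that $\|Z_{t_j}(\kappa)\|\ge\exp(-Ct_j^\beta)$ for infinitely many $j$.

*Proof.* Consider the entire function
$$H_t(z)=u_t^{-1}Z_t(z/u_t)=\int_0^t\frac{u_s}{u_t}\,e^{-z(U_t-U_s)/u_t}\,dX_s$$
with values in $L^2(\Omega;\mathbb C)$. Then $\log\|H_t\|$ is subharmonic.

*Step 1: an upper bound.* For an interval $I$ within one epoch,
$$\Big\|\int_Ih\,dX\Big\|^2=\int_I|h|^2-\Big|\int_Ih\Big|^2.\tag{11}$$
So $\|\int_Ih\,dX\|\le2\|h\|_{L^2(I)}$ for every interval $I$ of length at most one. If $\operatorname{Re}z>0$, the integrand of $H_t$ has modulus at most $(1+c(t-s))e^{-(t-s)\operatorname{Re}z}$. Summing over unit intervals gives, uniformly in $t$,
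$$\|H_t(z)\|\le C\big(1+(\operatorname{Re}z)^{-2}\big).\tag{12}$$

*Step 2: a point where one epoch dominates.* Pass to a subsequence along which the fractional parts of $t_j$ converge. Let $\theta$ be the limit if it is positive, and let $\theta=1$ otherwise.

For $t=t_j$, the interval $[t-\theta,t]$ lies in a single epoch, apart from a piece of length $o(1)$. On this interval the integrand is $e^{-z(t-s)}+o(1)$, for fixed real $z\ge1$. By (11), the variance of its contribution tends to
$$\int_0^\theta e^{-2zr}\,dr-\Big(\int_0^\theta e^{-zr}\,dr\Big)^2,$$
which is asymptotic to $1/(2z)$ as $z\to\infty$. The contribution of $[0,t-\theta]$ has norm at most $Ce^{-\theta z}$. Hence there are $z_0\ge2$ and $\delta>0$ with $\|H_{t_j}(z_0)\|\ge\delta$ for large $j$.

*Step 3: propagation to bounded $\kappa$.* Write $u=u_{t_j}$ and
$$h_j(\kappa)=u\log\|H_{t_j}(u\kappa)\|=u\log\big(\|Z_{t_j}(\kappa)\|/u\big).$$
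These functions are subharmonic in the right half-plane. By (12), they are locally uniformly bounded above.

Apply the sub-mean inequality for $\log\|H_{t_j}\|$ to the circle
$$z(\varphi)=u+(z_0-u)(1-e^{i\varphi}),\qquad|\varphi|\le\pi,$$
whose center is $z_0$. For $|\varphi|\le u$, the point $z(\varphi)/u$ lies in the compact set $\mathcal K=\{\operatorname{Re}\kappa\ge1,\ |\kappa|\le1+z_0\}$. On the rest of the circle we use (12) and $\operatorname{Re}z(\varphi)\ge1-\cos\varphi$. Since $\log(1-\cos\varphi)$ is integrable, we obtain
$$\log\delta\le\frac1\pi\max_{\mathcal K}h_j+C.$$
Thus $h_j$ does not tend to $-\infty$ locally uniformly.

We now use the Brelot–Cartan theorem in the following form (Ransford, 1995, Theorems 3.4.3 and 3.5.1). Suppose a sequence of subharmonic functions on a domain is locally uniformly bounded above. Then either it tends to $-\infty$ locally uniformly, or its upper limit is finite outside a polar set.

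A polar set meets the real line in a Lebesgue null set. So $\limsup_jh_j(\kappa)>-\infty$ for almost every $\kappa>0$, which gives the claim. ∎

### 5.4 The error within an epoch

**Lemma 13.** Let $\mathcal R$ be as in the introduction and $\sigma\ne0$. For every scheme,
$$\lim_{\eta\downarrow0}\limsup_{k\to\infty}\mathbb P\Big(\int_k^{k+1}|y_s|\,ds\le\eta u_k\Big)=0.$$

*Proof.* Put $M_s=\int_k^su_r\sigma\,dX_r$. By (8), $M_s+y_k=y_s+\int_k^su_rG(y_r)\,dr$. Therefore
$$\inf_{w\in\mathbb R^d}\int_k^{k+1}|M_s-w|\,ds\le(1+L)\int_k^{k+1}|y_s|\,ds.$$
Integration by parts shows that $\sup_{[k,k+1]}|M_s/u_k-\sigma X_s|\to0$ in probability. So the left side, divided by $u_k$, converges in law to $\inf_w\int_0^1|\sigma B_s-w|\,ds$, where $B$ is a Brownian bridge. This variable is almost surely positive. ∎

## 6 Proofs of the main theorems

*Proof of Theorem 2.* Proposition 9 gives $p(m)\ge\lfloor\sqrt{\varepsilon_0m}\rfloor$, where we may assume $\varepsilon_0<1$. This is the lower bound.

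For the upper bound, consider a block of order $p\ge1$ and put $r=\lfloor(p+1)/2\rfloor$. Let $s_1$ be the smallest zero of the Legendre polynomial $P_r$ on $[0,m]$. The polynomial $f(s)=P_r(s)^2/(s-s_1)$ has degree $2r-1\le p$, and its integral vanishes by orthogonality.

If $s_1<1$, then with positive probability all nodes exceed $s_1$ and $f(\tau_0)>0$. This contradicts exactness, so $s_1\ge1$. Bruns' inequality (Szegő, 1975, Theorem 6.21.2) states that $s_1=m\sin^2(\theta/2)$ with $0<\theta\le2\pi/(2r+1)$. Hence $p+1\le2r+1<\pi\sqrt m$. ∎

*Proof of Theorem 3.* For (a), apply (9) and Proposition 10(a) in an eigenbasis of $A$. This gives the bound in $L^2$. Gaussian tails and the Borel–Cantelli lemma give the almost sure bound.

For (b), let $\mathcal E$ be the exceptional set of Proposition 10(b). Let $\kappa\notin\mathcal E$ be a noisy eigenvalue with unit eigenvector $v$. Then
$$|\sigma^\top v|\,W_n(\kappa)=\langle v,y_n\rangle-e^{-\kappa(U_n-U_{n-m})}\langle v,y_{n-m}\rangle,$$
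and the statement in $L^2$ follows. Since $W_n(\kappa)$ is Gaussian, we also have $\mathbb P(|W_n(\kappa)|\le\eta u_n^{p(m)+2})\le C\eta$ for all $\eta>0$ and all large $n$ in the subsequence. By Fatou's lemma, the event $W_n(\kappa)=o(u_n^{p(m)+2})$ has probability zero. It contains the event $y_n=o(u_n^{p(m)+2})$. ∎

*Proof of Theorem 4.* For (a), use the dyadic scheme and note that $U_n$ has order $n^{1-\beta}$. Equation (9) and Proposition 11 give $\|y_n\|\le\exp(-2\gamma n^b)$ for some $\gamma>0$ and all large powers of two. Markov's inequality and the Borel–Cantelli lemma finish the argument.

For (b), let $\kappa$ be a noisy eigenvalue outside the null set of Proposition 12. By (9), the Gaussian variable $\langle v,y_t\rangle$ has standard deviation
$$s_t\ge|\sigma^\top v|\max\big(\kappa^{-1}e^{-\kappa U_t},\ \|Z_t(\kappa)\|\big).$$
Thus $s_t\ge\exp(-Ct^b)$ along a deterministic subsequence of $(t_j)$. Moreover, $\mathbb P(|\langle v,y_t\rangle|<s_t/t)\le1/t$. By Fatou's lemma, almost surely $|y_t|\ge s_t/t$ infinitely often along this subsequence. Enlarging $C$ absorbs the factor $1/t$. ∎

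*Proof of Theorem 5.* Part (a) follows from Lemma 13 and Fatou's lemma.

For (b), recall that flip-flop single shuffle has $X_{k+1+s}=-X_{k+1-s}$ for $s\in[0,1]$. So $X$ is $2$-periodic with integral zero over a period, and $I_t=\int_0^tX_s\,ds$ is bounded. All constants in this part may depend on the realization.

Let $A=\nabla^2\mathcal R(Y_\infty)$, and let $z$ solve (8) with $G(y)$ replaced by $Ay$ and $z_0=y_0$. With $g(s)=u_se^{-A(U_t-U_s)}\sigma$, two integrations by parts and (10) give
$$z_t=e^{-AU_t}y_0+g(t)X_t-g'(t)I_t+\int_0^tg''(s)I_s\,ds=u_t\sigma X_t+O(u_t^2).$$
Hence $|G(z_t)-Az_t|=O(u_t^2)$. We compare $y$ with $z$, as in Perko (2025a). Strong convexity and Young's inequality give
$$\frac d{dt}|y_t-z_t|^2\le-\lambda u_t|y_t-z_t|^2+\lambda^{-1}u_t|G(z_t)-Az_t|^2.$$
By (10), $|y_t-z_t|=O(u_t^2)$. Since $X_n=0$, we conclude that $y_n=O(u_n^2)$.

For (c), put $\kappa=\mathcal R''(Y_\infty)\in(1,3)$ and $r(y)=G(y)-\kappa y$. The function $r$ is strictly convex, with $r(0)=r'(0)=0$ and $r''(0)>0$. So there is a random $\alpha>0$ with $r(y)\ge\alpha\psi(|y|)$, where $\psi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$. Variation of constants gives
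$$y_t=e^{-\kappa U_t}y_0+Z_t(\kappa)-\Gamma_t,\qquad\Gamma_t=\int_0^tg_t^\kappa(s)\,r(y_s)\,ds.$$
Since $\kappa$ is independent of $X$, we have $\mathbb P(Z_t(\kappa)\le0)\ge1/2$.

Fix $\delta>0$, let $t$ be large, and consider the last $\lfloor1/u_t\rfloor$ complete epochs before $t$. On them $U_t-U_s\le2$, so $g_t^\kappa\ge e^{-6}u_t$. By Lemma 13, there is $\eta>0$, independent of $t$, such that each of these epochs satisfies $\int_k^{k+1}|y_s|\,ds\ge\eta u_t$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-2\delta$ at least half of them do. In that case Jensen's inequality gives
$$\Gamma_t\ge\tfrac12\lfloor1/u_t\rfloor\,e^{-6}u_t\,\alpha\,\psi(\eta u_t)\ge c_\eta\alpha u_t^2,$$
with $c_\eta>0$.

So the event $\{Z_t(\kappa)-\Gamma_t\le-c_\eta\alpha u_t^2\}$ has probability at least $1/2-2\delta$ for all large $t$. With at least this probability it occurs at infinitely many $t_j$. Since $e^{-\kappa U_t}y_0=o(u_t^2)$ and $\delta$ is arbitrary, the claim follows. ∎
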